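# Continuous Online Learning Beyond Contraction: Dynamic Regret and Euclidean Sections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous Online Learning (COL) models losses that respond continuously to the learner's decisions. Suppose the losses are $\alpha$-strongly convex and their gradients respond with Lipschitz constant $\beta$. The contraction theory for $\beta<\alpha$ is the same in every norm. We show that for large $\lambda=\beta/\alpha$ the norm decides the rate. Let $k$ be the largest dimension of a subspace on which the norm is Euclidean up to a factor of order $\sqrt\lambda$. In every norm, every randomized learner suffers dynamic regret $N^{1-O(1/k)}$, even if it sees whole losses. We match this with $N^{1-\Omega(1/k)}$ in all $\ell_p$ norms and the spectral norm. For quadratic losses we match it in every norm, up to a factor $\log\lambda$ in $k$. The maximum norm is the easiest of all: in dimension $d\ge\lambda^2$, reaching a small gap $\epsilon$ takes $d^{\Theta(\lambda\log(1/\epsilon))}$ rounds. There, sublinear dynamic regret with polynomial dependence on $d$ is possible at every fixed ratio. In no norm can it be made $\mathrm{poly}(d)N^{1-c}$.

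## 1 INTRODUCTION

Dynamic regret compares each decision of an online learner with the best decision for the same round. An unrestricted opponent can make it linear, so guarantees need structure. Cheng, Lee, Goldberg and Boots (2020) supply this structure through COL, where the loss is a fixed, continuous function of the learner's current decision.

Their quantitative theory uses two constants, $\alpha$ and $\beta$, measured in an arbitrary norm. They give algorithms for $\beta\le\alpha$. For $\beta>\alpha$ they know of no efficient algorithm, and they argue that one would solve general fixed-point problems.

That argument encodes a map in a squared Euclidean loss. In another norm, the encoding can multiply $\beta/\alpha$ by the dimension. It therefore leaves open how far their results extend at a given ratio in a given norm. This paper addresses that question with lower bounds and matching algorithms.

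### 1.1 Definition of the Problem

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with unit ball $\mathbb B$ and dual norm $\|\cdot\|_*$. Let $\mathcal X\subseteq\mathbb B$ be compact and convex. In round $n$ the learner plays $x_n\in\mathcal X$ and faces the loss $l_n=f_{x_n}$, where the bifunction $f$ is unknown. Each $f_x$ is continuously differentiable.

**Definition 1** (Cheng et al., 2020). The bifunction $f$ is *$(\alpha,\beta)$-regular* if every $f_x$ is $\alpha$-strongly convex in $\|\cdot\|$ and
$$\|\nabla f_x(y)-\nabla f_{x'}(y)\|_*\le\beta\|x-x'\|\qquad\text{for all }x,x',y\in\mathcal X.$$

We rescale so that $(\alpha,\beta)=(1,\lambda)$. The best response, the gap and the dynamic regret are
$$T(x)=\operatorname*{arg\,min}_{y\in\mathcal X}f_x(y),\qquad \rho(x)=f_x(x)-f_x(T(x)),\qquad \mathrm{Regret}_N^d=\sum_{n=1}^N\rho(x_n).$$
*Functional feedback* reveals $l_n$. *First-order feedback* reveals only $\nabla l_n(x_n)$. We write $G\ge1$ for a bound on $\|\nabla f_x(x)\|_*$.

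### 1.2 Example

Imitation learning leads naturally to the maximum norm. Let a policy $y\in[-1,1]^d$ choose an action in each of $d$ states, and let
$$f_x(y)=\sum_{i=1}^d\nu_x(i)\,c_i(y_i)+\tfrac\alpha2\,y^\top\Sigma^{-1}y .$$
Here $\nu_x$ is the state distribution of policy $x$, the costs $c_i$ are smooth, convex and 1-Lipschitz, and $\Sigma\succ0$ is a kernel matrix with diagonal at most one.

This loss is $\alpha$-strongly convex in $\ell_\infty$. If the transition laws are 1-Lipschitz in the action, measured in $\ell_1$, then $\beta$ is at most the episode length. The ratio can thus be large while being independent of the number of states.

### 1.3 Main Results

The *distortion* of a $j$-dimensional subspace $V$ is the least $\Delta$ for which some linear $W:\mathbb R^j\to V$ satisfies
$$|v|/\Delta\le\|Wv\|\le|v|\qquad\text{for all }v,\tag{1}$$
where $|\cdot|$ is the Euclidean norm.

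**Definition 2.** The *effective dimension* $k$ is the largest dimension of a subspace of distortion at most $\sqrt{\lambda/80}$.

For $\lambda\ge320$, we prove the lower bound $N^{1-O(1/k)}$ in every norm (Theorem 1). We then give one algorithm that attains $N^{1-\Omega(1/k)}$ in each norm below (Theorems 2 and 3). Here $\mu=\lambda d^{2/p}$.

| Norm | Order of $k$ |
|---|---|
| $\ell_p$ with $\mu\ge d$, including all $p\le2$ | $d$ |
| $\ell_p$ with $\mu<d$ | $\mu\min\{p,\log(ed/\mu)\}$ |
| $\ell_\infty$ with $\lambda\le d$ | $\lambda\log(ed/\lambda)$ |
| Spectral norm on $\sqrt d\times\sqrt d$ matrices | $\min\{d,\lambda\sqrt d\}$ |

All constants in the exponents are absolute. For quadratic losses the algorithm attains $N^{1-\Omega(1/(k\log\lambda))}$ in every norm. Finally, we extend the maximum-norm guarantee to first-order feedback (Theorem 4).

## 2 RELATED WORK

The fixed points of $T$ correspond to the stable points of performative prediction (Perdomo et al., 2020). The closest result to ours is by Anagnostides et al. (2026). In the Euclidean norm, they prove PPAD-hardness and a $2^{\Omega(d)}$ query bound at ratio $1+O(\epsilon)$, complementing an algorithm of Diakonikolas (2025) for slightly expansive maps. Their treatment of general norms concerns nonexpansive best responses.

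Exponential query bounds for Brouwer's problem go back to Hirsch, Papadimitriou and Vavasis (1989). Rubinstein (2016) and Attias et al. (2025) give Euclidean versions. The Euclidean case of our table is therefore essentially known. These results constrain only the Lipschitz constant of the map. Definition 1 also requires the response to pass through the dual space, and we show that this can change an exponential complexity into a quasi-polynomial one. Bernasconi et al. (2026) obtain quasi-polynomial algorithms for variational inequalities with polynomial operators of fixed degree. We assume no algebraic structure.

Our proofs borrow several ideas. The fan in Lemma 1 and the damping in Lemma 2 follow Lin and Sternfeld (1985). The opposing flows along a hidden path follow Hirsch et al. (1989), the use of codes follows Rubinstein (2016), and the hiding argument is of the zero-chain type (Carmon et al., 2020). The step specific to COL is to run the dynamics on a product of self-similar trees. Trees admit both a Lipschitz retraction from any normed space and a Lipschitz lift into its dual, so no bounded linear projection is needed.

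For the upper bounds, covering by mistake bounds is due to Zhang (2002). Our tilting argument uses the duality of Bobkov and Götze (1999) and is in the spirit of Austin (2018). The quadratic case combines the Gaussian-shift proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991) with random sections, as in Litvak et al. (2002). The orders of $k$ for $\ell_p$ are classical (see Guédon, 1997).

## 3 PRELIMINARIES

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. We assume $d\ge4$ and $\lambda\ge320$, and set $\Delta=\sqrt{\lambda/80}\ge2$. Upper bounds for smaller ratios follow by taking $\lambda=320$. A set is *$r$-separated* if its pairwise distances are at least $r$.

**Equilibria.** The map $T$ is $\lambda$-Lipschitz and has a fixed point $x^\star$ (Cheng et al., 2020). The function $f_x-f_{x'}$ is $\lambda\|x-x'\|$-Lipschitz, and
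$$\tfrac12\|x-T(x)\|^2\le\rho(x)\le G\|x-T(x)\|.\tag{2}$$

**Convexity.** If $R$ is 1-strongly convex on a compact convex set $K$, then $R^*(\theta)=\max_{y\in K}\{\langle\theta,y\rangle-R(y)\}$ is differentiable, and
$$R^*(\theta+z)\le R^*(\theta)+\langle z,\nabla R^*(\theta)\rangle+\tfrac12\|z\|_*^2.\tag{3}$$

**Euclidean Sections.** We use four classical facts. In (F2) and (F3), $\xi$ is a standard Gaussian vector in a Euclidean space $V$ on which $\|\cdot\|\le|\cdot|$.

- **(F1)** (John's theorem.) Every $j$-dimensional normed space has distortion at most $\sqrt j$. In particular, $k\ge4$.
- **(F2)** (Milman's theorem; see Figiel et al., 1977.) $V$ has a subspace of distortion at most 2 and dimension at least $c(\mathbb E\|\xi\|)^2$. Such subspaces exist with dimension at least $c\log n$ in every $n$-dimensional space, $cn$ in $\ell_p^n$ for $p\le2$, and $cn^{2/p}\min\{p,\log(en)\}$ in $\ell_p^n$ for $p>2$.
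- **(F3)** (Chevet's inequality; Gordon, 1985.) If $\Gamma:\mathbb R^j\to V$ has independent columns distributed as $\xi$, then $\mathbb E\max_{|v|=1}\|\Gamma v\|\le\mathbb E\|\xi\|+\sqrt j$.
- **(F4)** (Milman and Schechtman, 1998.) For $\log d\le j<d$, every $d$-dimensional normed space has a $j$-dimensional subspace of distortion at most $C\sqrt{j/\log(1+d/j)}$.

**Metric Trees.** We regard a finite weighted tree as a geodesic space that includes the interiors of its edges.

- **(F5)** A Lipschitz map from a subset of a metric space into such a tree extends to the whole space with the same constant (Aronszajn and Panitchpakdi, 1956; Kirk, 1998).
- **(F6)** The distance between two points moving along constant-speed geodesics of a tree is convex in time (Bridson and Haefliger, 1999, Proposition II.2.2).

## 4 HARDNESS IN EVERY NORM

We begin with the lower bound, which holds under the stronger of the two feedback models.

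**Theorem 1.** *Fix any norm and let $\mathcal X=\mathbb B$. For every $N$ and every randomized learner with functional feedback, there is a $(1,\lambda)$-regular bifunction such that, with probability at least $1/2$,*
$$\min_{n\le N}\rho(x_n)\ge c\lambda^{-1}N^{-C/k}.$$
*Hence $\mathbb E[\mathrm{Regret}_N^d]\ge c\lambda^{-1}N^{1-C/k}$. The losses are quadratics with a common known Hessian, and $G\le\lambda d$.*

The proof is in Appendix A. A $k$-dimensional Euclidean space contains, with constant distortion, a tree that branches $e^{\Omega(k)}$ ways at every scale. We hide a long chain among the leaves of two such trees, so that an equilibrium can be found only by following it. Retracting onto the trees costs a factor $O(\Delta)$, and lifting them to gradients costs another. This is why the ratio corresponds to the square of the distortion.

Every norm has large Euclidean sections, so no choice of norm avoids the bound.

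**Corollary 1.** *If $\lambda\le d$, then every norm has $k\ge c\lambda\log(ed/\lambda)$.*

## 5 REDUCTION TO COVERING

The ball $\mathbb B$ has metric entropy of order $d$ in every norm, so a grid search cannot match Theorem 1. However, each observed loss confines the nearby equilibria to one of its sublevel sets. These sets can be much smaller than the ball.

**Definition 3.** Consider compact convex sets $K$ of diameter at most 16 that carry a continuously differentiable, 1-strongly convex function $R:K\to[0,b]$. Let $\mathcal H(b)$ be the supremum of $\log|P|$ over 1-separated subsets $P$ of such sets. Define $\mathcal H^{\rm q}(b)$ in the same way, with $R$ quadratic.

For $x\in\mathcal X$ and $r>0$, let $\mathcal X_{x,r}=\mathcal X\cap(x+r\mathbb B)$ and
$$K(x,r)=\Big\{y\in\mathcal X_{x,r}:\ f_x(y)\le\min_{\mathcal X_{x,r}}f_x+2\lambda r^2,\quad f_x(y)\le\min_{\mathcal X}f_x+\tfrac12\lambda^2r^2\Big\}.$$

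**Algorithm.** Start a first-in, first-out queue with $(x_1,2)$, for any $x_1\in\mathcal X$. In each round, remove the first pair $(x,r)$ and play $x$. Then append $(y,r/2)$ for each $y$ in a maximal $r/2$-separated subset of $K(x,r)$.

**Theorem 2.** *Let $H\ge\max\{2,\mathcal H(8\lambda)\}$. On every $(1,\lambda)$-regular problem, the algorithm satisfies*
$$\rho(x_n)\le192\lambda^2n^{-1/H}\quad(n\ge2),\qquad \mathrm{Regret}_N^d\le2G+384\lambda^2N^{1-1/H}.$$
*If every $f_x$ is quadratic, $\mathcal H$ may be replaced by $\mathcal H^{\rm q}$.*

### 5.1 Matching Exponents

It remains to compare the entropy in Theorem 2 with the dimension in Theorem 1.

**Theorem 3.**
1. *For every $\ell_p$ norm, $1\le p\le\infty$, and for the spectral norm, $\mathcal H(8\lambda)\le Ck$. Moreover, $k$ has the order listed in Section 1.3.*
2. *For every norm, $\mathcal H^{\rm q}(8\lambda)\le Ck\log\lambda$.*

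In the norms of part 1, the minimax number of rounds needed to play a point of gap $\epsilon\le\lambda^{-C}$ on $\mathbb B$ is therefore $(1/\epsilon)^{\Theta(k)}$. The proofs are in Appendix B.

### 5.2 Remark

Cheng et al. (2020) ask for regret that is sublinear in $N$ and polynomial in $d$. We can now identify the best rate compatible with that requirement.

**Corollary 2.** *Fix $\lambda\ge320$. In the maximum norm, the algorithm has*
$$\mathrm{Regret}_N^d\le2G+C\lambda^2d\,N\exp\big(-c\sqrt{(\log N)/\lambda}\big).$$
*Conversely, choose any norm in each dimension and let $\mathcal X=\mathbb B$. Suppose that, for all $d$ and $N$, expected regret $d^aN\varphi(N)$ is achievable on all $(1,\lambda)$-regular problems with $G\le\lambda d$. Then $\varphi(N)\ge\exp(-O_{a,\lambda}(\sqrt{\log N}))$.*

The first statement is consistent with the hardness of Brouwer's problem on the cube. Encoding an $\ell_\infty$-Lipschitz map in a squared Euclidean loss can produce a ratio of order $d$, and there our table gives $k\asymp d$.

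## 6 EXTENSIONS

The algorithm above uses whole losses. A gradient observed at distance $r$ from $x$ approximates $\nabla f_x$ only to within $\lambda r$, which is too coarse to recover $K(x,r)$. In the maximum norm, sparse linear perturbations give an adequate substitute.

**Theorem 4.** *In the maximum norm, there is a deterministic learner with first-order feedback that, given $\lambda$ and $G$, achieves*
$$\rho(x_n)\le C\lambda G^2\,n^{-c/(\lambda\log d)}\qquad\text{for all }n.$$

Thus the two feedback models have the same exponent, up to constants, when $\lambda\le\sqrt d$. No bound on the smoothness of the losses is needed. The proof is in Appendix C.

## 7 CONCLUSION

Beyond contraction, the Euclidean sections of the norm limit the dynamic regret of regular COL. The resulting exponent is tight up to constants for all $\ell_p$ norms and the spectral norm. For quadratic losses it is tight up to $\log\lambda$ in every norm.

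Some questions remain. We have not optimized the constant 320, and we do not locate the ratio at which hardness begins in non-Euclidean norms. We also do not determine the exponent for nonquadratic losses in a general norm. Finally, our upper bounds count rounds and make no claim about running time.

## A Complete Proofs of Section 4

### A.1 Proof of Theorem 1

#### A.1.1 Highlight

Lemma 1 builds a map that reveals one new coordinate at a time and has no approximate fixed point until the last coordinate is reached. Its values have at most one odd and one even nonzero coordinate. Lemma 2 can therefore simulate it on two trees, with coordinates hidden at random leaves. Lemma 3 realizes the tree dynamics as the best response of a regular bifunction.

#### A.1.2 Full proof

Set $L=N+1$. Let $\mathcal F$ be the set of nonnegative vectors in $\mathbb R^L$ whose support lies in two consecutive indices.

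**Lemma 1.** *There is a map $h:[0,5]^L\to\mathcal F\cap[0,5]^L$, $C$-Lipschitz in $\ell_\infty$, such that:*

1. *if $q_j=0$ for all $j\ge n$, then $h(q)_j=0$ for all $j>n$;*
2. *if $q_L=0$, then $\|h(q)-q\|_\infty\ge1/16$.*

*Proof.* Let $e(t)$ interpolate the basis vectors $e_1,\dots,e_L$ linearly on $[1,L]$, and extend it by constants outside. Then
$$\min\{1,|t-t'|\}\le\|e(t)-e(t')\|_1\le2\min\{1,|t-t'|\}\qquad(t,t'\in[1,L]).\tag{4}$$
Write a nonzero $u\in\mathcal F$ as $u=r\,e(t)$, with $r=\|u\|_1$ and $t\in[1,L]$, and put $b=r-u_1$. Let $\phi(r)$ be $0$ for $r\le1$ and $5$ for $r\ge2$. Let $\psi(r)$ be $-1$ for $r\le3$ and $1$ for $r\ge4$. Interpolate both linearly, and define
$$h_0(u)=\phi(r)\,e(t+\psi(r))+(5-\phi(r))(1-b)_+\,e_1,\qquad h_0(0)=5e_1.$$

Both terms are nonzero only if $1<r<2$ and $b<1$. In that case $u_1>0$, so $t<2$ and both terms are multiples of $e_1$. Thus $h_0(u)\in\mathcal F$ and $\|h_0(u)\|_1\le5$.

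The first term vanishes for $r\le1$. For $r,r'\ge1$ we have $\|e(t)-e(t')\|_1\le2\|u-u'\|_1$. Together with (4), this shows that $h_0$ is $C$-Lipschitz in $\ell_1$. The same holds in $\ell_\infty$, because differences of points of $\mathcal F$ have at most four nonzero entries.

Next, whenever $t,t\pm1\in[1,L]$ and $r'\ge0$,
$$\|r\,e(t)-r'e(t\pm1)\|_1\ge r/2.\tag{5}$$
Indeed, if $t$ has fractional part $a$, the forward difference has norm $r(1-a)+|ra-r'(1-a)|+r'a$. For $a\le1/2$ the first term suffices. For $a\ge1/2$ the other two sum to at least $ra$. The backward case is symmetric.

We claim that $\|h_0(u)-u\|_1\ge1/2$ when $u_L=0$.

- If $r\ge4$, then $h_0(u)=5e(t+1)$ with $t\le L-1$, and (5) applies.
- If $2\le r\le4$, then $\|h_0(u)\|_1=5\ge r+1$.
- If $1\le r\le2$ and $t\ge2$, then $h_0(u)=\phi(r)e(t-1)$, and (5) applies.
- Otherwise $r\le2$ and $h_0(u)=ae_1$ with $a\ge5(1-b)$. The distance is $b+|a-u_1|$. If $b<1/2$, then $a-u_1\ge5/2-2$.

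Finally, define $\pi(q)_i=(q_i-\max_{|j-i|\ge2}q_j)_+$, where an empty maximum is zero. The map $\pi$ is 2-Lipschitz, takes values in $\mathcal F$, fixes $\mathcal F$, and does not enlarge supports. Put $h=h_0\circ\pi$. Property 1 follows from the formula for $h_0$. If $q_L=0$, the claim gives
$$\tfrac18\le\|h(q)-\pi(q)\|_\infty=\|\pi(h(q))-\pi(q)\|_\infty\le2\|h(q)-q\|_\infty.\qquad\square$$

**The trees.** Let $k'=\lfloor k/2\rfloor\ge2$. There are unit vectors $v_1,\dots,v_M\in\mathbb R^{k'}$ with
$$|\langle v_i,v_j\rangle|\le\tfrac12\quad(i\ne j),\qquad M\ge\max\{2,\tfrac12e^{k'/8}\}.$$
For the first bound on $M$, take two orthogonal vectors. For the second, take a maximal such family of normalized sign vectors. By Hoeffding's inequality, each member excludes at most a fraction $2e^{-k'/8}$ of all sign vectors. In particular, $\log M\ge ck$.

Let $m$ be the least integer with $M^m\ge2L^2$. Let $\mathcal T$ be the complete $M$-ary tree with $m$ levels, whose level-$j$ edges have length $5^{-j}$. Its leaves are at distance $D<1/4$ from the root, and its last edges have length
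$$\delta=5^{-m}\ge cN^{-C/k}.\tag{6}$$
Give $\mathcal S=\mathcal T\times\mathcal T$ the maximum metric.

Fix a sequence $\omega=(\omega_1,\dots,\omega_L)$ of distinct leaves. For $s\in\mathcal S$, let $s^{(i)}$ be its first component when $i$ is odd and its second when $i$ is even. Define the $5/\delta$-Lipschitz map $\zeta:\mathcal S\to[0,5]^L$ by
$$\zeta(s)_i=5\big(1-\operatorname{dist}(s^{(i)},\omega_i)/\delta\big)_+.$$

**Lemma 2.** *There is a 2-Lipschitz map $g:\mathcal S\to\mathcal S$ such that $\operatorname{dist}(s,g(s))\ge c\delta^2$ whenever $\zeta(s)_L=0$. The value $g(s)$ is computed from $s$, the vector $h(\zeta(s))$, and the leaves $\omega_i$ indexed by the support of that vector.*

*Proof.* Define $\iota:\mathcal F\cap[0,5]^L\to\mathcal S$ as follows. For each parity, at most one index $i$ has $u_i>0$. Place the corresponding component on the path from the root to $\omega_i$, at distance
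$$(D-\delta)\min\{1,32u_i\}+\delta u_i/5$$
from the root. If there is no such index, place it at the root. This distance is a 9-Lipschitz function of $u_i$ that vanishes at zero, so $\iota$ is 18-Lipschitz.

If $u_i\ge1/32$, then $\zeta(\iota(u))_i=u_i$. Otherwise $0\le\zeta(\iota(u))_i\le u_i$. Hence $\|\zeta(\iota(u))-u\|_\infty\le1/32$.

The map $\hat h=\iota\circ h\circ\zeta$ is $C_0/\delta$-Lipschitz for an absolute $C_0\ge1$. Let $g$ move each component of $s$ a fraction $\tau=\delta/C_0$ of the way to the corresponding component of $\hat h(s)$. By (F6), $g$ has Lipschitz constant at most $(1-\tau)+\tau C_0/\delta\le2$. If $\zeta(s)_L=0$, Lemma 1 gives
$$\operatorname{dist}(s,g(s))=\tau\operatorname{dist}(s,\hat h(s))\ge\frac{\tau\delta}5\|\zeta(s)-\zeta(\hat h(s))\|_\infty\ge\frac{\tau\delta}5\Big(\frac1{16}-\frac1{32}\Big).\qquad\square$$

**Lemma 3.** *There are a matrix $A\succ0$ and maps $Z:\mathcal S\to\mathbb R^d$ and $\Pi:\mathbb R^d\to\mathcal S$, all independent of $\omega$, such that:*

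1. *$\|y\|^2\le y^\top A^{-1}y\le\frac12\lambda d\|y\|^2$ for all $y$;*
2. *$Z$ is $2\Delta$-Lipschitz into the dual norm, and $AZ(\mathcal S)\subseteq\mathbb B$;*
3. *$\Pi$ is $20\Delta$-Lipschitz, and $\Pi(AZ(s))=s$ for all $s$.*

*Proof.* Define $I:\mathcal T\to\mathbb R^{k'}$ by sending the root to zero and moving with velocity $v_i$ along every edge that leads to an $i$-th child. We first show that
$$|I(s)-I(t)|\ge\operatorname{dist}(s,t)/5.\tag{7}$$

Consider the point of the geodesic from $s$ to $t$ that is nearest the root. If it is an endpoint, let $a,b$ be the lengths of the first two edge pieces below it, with $b=0$ if there is only one. These pieces contribute $av_i+bv_j$, up to sign. Otherwise let $a,b$ be the lengths of the first piece on each side. These contribute $av_i-bv_j$ with $i\ne j$.

In both cases the contribution has norm at least $\sqrt{a^2+b^2-ab}\ge(a+b)/2$. Edge lengths decrease by a factor of five, so the remaining pieces have total length at most $(a+b)/4$. Thus $|I(s)-I(t)|\ge(a+b)/4$ and $\operatorname{dist}(s,t)\le5(a+b)/4$, which proves (7).

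Set $J(s)=(I(s_1),I(s_2))\in\mathbb R^k$, padded with a zero if $k$ is odd. Then $J$ also satisfies (7), and $|J(s)|\le1/2$.

Take $W:\mathbb R^k\to\mathbb R^d$ satisfying (1). For a unit vector $v$, the functional $Wu\mapsto\langle v,u\rangle$ has norm at most $\Delta$. By Hahn–Banach there is $z$ with $W^\top z=v$ and $\|z\|_*\le\Delta$. Choose such a lift for each of the $2M$ velocities of $J$. Define $Z$ by integrating these lifts along the two trees and adding the results. Then $Z$ is $2\Delta$-Lipschitz, $\|Z(s)\|_*\le\Delta/2$, and $W^\top Z=J$.

By (F1), there is $A_0\succ0$ with $\|z\|_*^2/d\le z^\top A_0z\le\|z\|_*^2$. In particular, $\|A_0z\|\le\|z\|_*$. Put
$$A=\tfrac12(WW^\top+\eta A_0),\qquad\eta=1/(20\Delta^2).$$
Then $\frac{\eta}{2d}\|z\|_*^2\le z^\top Az\le\|z\|_*^2$, and taking convex conjugates gives part 1.

Since $AZ=\frac12(WJ+\eta A_0Z)$, we have $\|AZ(s)\|<1$ and
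$$\|AZ(s)-AZ(t)\|\ge\frac12\Big(\frac1{5\Delta}-2\eta\Delta\Big)\operatorname{dist}(s,t)=\frac{\operatorname{dist}(s,t)}{20\Delta}.$$
So $AZ$ has a $20\Delta$-Lipschitz inverse on its image. Extending each component of the inverse by (F5) gives $\Pi$. $\square$

**The bifunction.** Define
$$T(x)=AZ(g(\Pi(x))),\qquad f_x(y)=\tfrac12(y-T(x))^\top A^{-1}(y-T(x)).$$
By Lemma 3, $T(x)\in\mathbb B$ is the best response, $f_x$ is 1-strongly convex, and $\|\nabla f_x(x)\|_*\le\lambda d$. The gradient $\nabla f_x(y)=A^{-1}y-Z(g(\Pi(x)))$ is Lipschitz in $x$ with constant $2\Delta\cdot2\cdot20\Delta=\lambda$.

Since $\Pi(T(x))=g(\Pi(x))$, inequality (2) and Lemma 2 give
$$\zeta(\Pi(x))_L=0\quad\Longrightarrow\quad\rho(x)\ge\frac{\operatorname{dist}(\Pi(x),g(\Pi(x)))^2}{2(20\Delta)^2}\ge\frac{c\delta^4}{\lambda}.\tag{8}$$

**Hiding the chain.** Draw $\omega$ uniformly among sequences of distinct leaves, and fix the learner's random seed. Consider a modified interaction in which the round-$n$ loss is computed after setting $\zeta(\Pi(x_n))_j$ to zero for all $j\ge n$. By Lemmas 1 and 2, this loss depends only on $x_n$ and $\omega_1,\dots,\omega_n$. By induction, $x_n$ is a function of $\omega_1,\dots,\omega_{n-1}$.

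Given these leaves, each $\omega_j$ with $j\ge n$ is uniform on at least $M^m-L$ leaves. A point of $\mathcal T$ is at distance less than $\delta$ from at most one leaf. So the probability that $\zeta(\Pi(x_n))_j\ne0$ for some $n\le N$ and $j\ge n$ is at most
$$\frac{NL}{M^m-L}\le\frac12.$$

Outside this event, the modified interaction equals the true one, and (8) applies in every round. Average over the seed and fix an $\omega$ for which this happens with probability at least $1/2$. Inequality (6) completes the proof. $\blacksquare$

### A.2 Proof of Corollary 1

Let $u=d/\lambda\ge1$ and $j=\lfloor c_0\lambda\log(eu)\rfloor$ for a small absolute $c_0<1$. Then $j<d$. If $j<\log d$, fact (F2) already gives $k\ge c(j+1)$. Otherwise,
$$\log(1+d/j)\ge\log\big(1+u/\log(eu)\big)\ge c\log(eu),$$
with $c$ independent of $c_0$. By (F4), some $j$-dimensional subspace has distortion at most $C\sqrt{c_0\lambda}$. For small $c_0$ this is at most $\Delta$. $\blacksquare$

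## B Complete Proofs of Section 5

### B.1 Proof of Theorem 2

Suppose $\|x-x^\star\|\le r$. For every $y\in\mathcal X$, regularity and the optimality of $x^\star$ for $f_{x^\star}$ give
$$f_x(x^\star)-f_x(y)\le\lambda r\|x^\star-y\|-\tfrac12\|x^\star-y\|^2.\tag{9}$$
The right side is at most $\lambda^2r^2/2$, and it is at most $2\lambda r^2$ for $y\in\mathcal X_{x,r}$. Hence $x^\star\in K(x,r)$, and some appended point is within $r/2$ of $x^\star$. The queue therefore never empties.

Now take any pair $(x,r)$ and any $y\in K(x,r)$. By regularity and (2),
$$\rho(y)\le f_x(y)-f_x(T(y))+\lambda r\|y-T(y)\|\le\tfrac12\lambda^2r^2+\lambda r\sqrt{2\rho(y)}.$$
This implies $\rho(y)\le3\lambda^2r^2$.

Rescale space by $2/r$ and function values by $4/r^2$. Definition 3 then shows that each pair has at most $e^H$ children. So at most $e^{(j+1)H}$ pairs have depth at most $j$, and the $n$-th pair has depth $j\ge(\log n)/H-1$. For $n\ge2$, its parent has radius $2^{2-j}$. Therefore
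$$\rho(x_n)\le48\lambda^24^{-j}\le192\lambda^2n^{-1/H}.$$
Sum over $n$ and use $\rho(x_1)\le2G$. $\blacksquare$

### B.2 Proof of Theorem 3, part 1

A volume comparison gives $\mathcal H(b)\le d\log33$ in every norm. We need two sharper bounds. In both, $K$, $R$ and $P$ are as in Definition 3.

**Lemma 4.** *In $\ell_p^d$, for $b\ge1$ and $v=bd^{2/p}$, we have $\mathcal H(b)\le Cv\log(2+d/v)$.*

*Proof.* The function $R$ is also 1-strongly convex in $\ell_\infty$. Let $\epsilon=d^{-1/p}/3$ and fix $y\in K$. The potential
$$\Psi(\theta)=R(y)+R^*(\theta)-\langle\theta,y\rangle$$
is nonnegative, and $\Psi(0)\le b$. If $\|y-\nabla R^*(\theta)\|_\infty>\epsilon$, then by (3) adding a suitable $\pm\epsilon e_i$ to $\theta$ lowers $\Psi$ by at least $\epsilon^2/2$.

Starting from zero, this process stops within $t=\lfloor18v\rfloor$ steps. At that point $\|y-\nabla R^*(\theta)\|_p\le1/3$. Distinct points of $P$ therefore end at distinct values of $\theta$. The number of possible values is at most $\binom{2d+t}{t}\le(e(1+2d/t))^t$. $\square$

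**Lemma 5.** *Suppose $\mathbb E\|\xi\|\le\sqrt\kappa$ for every random vector $\xi$ that satisfies $\mathbb Ee^{\langle z,\xi\rangle}\le e^{\|z\|_*^2/2}$ for all $z$. Then $\mathcal H(b)\le C(1+\kappa b)$.*

*Proof.* For a distribution $\nu$ on $P$, write $a_\nu$ for its mean and $\operatorname{Ent}(\nu)$ for its entropy. Let $\sigma=64\kappa$, and choose $\nu$ to maximize $\sigma R(a_\nu)+\operatorname{Ent}(\nu)$. Comparison with the uniform distribution gives
$$\operatorname{Ent}(\nu)\ge\log|P|-\sigma b.\tag{10}$$

Entropy has infinite inward slope at the boundary of the simplex, so $\nu$ has full support. Stationarity gives $\nu(y)\propto e^{\sigma\langle\nabla R(a_\nu),y\rangle}$. For any $\nu'$, maximality then yields
$$\sigma\big(R(a_{\nu'})-R(a_\nu)\big)\le\operatorname{Ent}(\nu)-\operatorname{Ent}(\nu')=\mathrm{KL}(\nu'\|\nu)+\sigma\langle\nabla R(a_\nu),a_{\nu'}-a_\nu\rangle.$$
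By strong convexity, $\mathrm{KL}(\nu'\|\nu)\ge\frac\sigma2\|a_{\nu'}-a_\nu\|^2$. The Gibbs variational formula now gives
$$\log\mathbb E_\nu e^{\langle z,y-a_\nu\rangle}=\max_{\nu'}\big\{\langle z,a_{\nu'}-a_\nu\rangle-\mathrm{KL}(\nu'\|\nu)\big\}\le\frac{\|z\|_*^2}{2\sigma}.$$

Hence $\mathbb E_\nu\|y-a_\nu\|\le\sqrt{\kappa/\sigma}=1/8$. At most one point of $P$ is at distance less than $1/2$ from $a_\nu$, so by Markov's inequality one point has mass at least $3/4$. Thus $\operatorname{Ent}(\nu)\le\log2+\frac14\log|P|$. Combine this with (10). $\square$

Let $\bar k$ denote the relevant entry of the table in Section 1.3.

**The entropy is at most $C\bar k$.** When $\bar k=d$, use the volume bound. In $\ell_p$, the hypothesis of Lemma 5 holds with $\kappa=Cpd^{2/p}$, because each coordinate has $(\mathbb E|\xi_i|^p)^{1/p}\le C\sqrt p$. For $\mu<d$, Lemmas 4 and 5 therefore give the bounds $C\mu\log(ed/\mu)$ and $C\mu p$.

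The spectral norm is at most twice the maximum of $9^{2\sqrt d}$ rank-one functionals of dual norm one, obtained from a $1/4$-net of the sphere. So Lemma 5 applies with $\kappa=C\sqrt d$.

**The effective dimension is at least $c\bar k$.** For $p\le2$, use (F2). For $p>2$, let
$$a=\min\{d,(\lambda/320)^{1/(1-2/p)}\}.$$
Take $\lfloor a\rfloor$ disjoint blocks of $\lfloor d/a\rfloor$ coordinates, and choose the subspace of (F2) in each. Their direct sum has distortion at most $2a^{1/2-1/p}\le\Delta$. Its dimension is at least
$$c\,a(d/a)^{2/p}\min\{p,\log(ed/a)\}.$$
If $a=d$, this is at least $cd$. Otherwise $a\le a(d/a)^{2/p}=\mu/320$. In both cases the dimension is at least $c\bar k$.

For the spectral norm, take the matrices supported on $a=\min\{\sqrt d,\lfloor\lambda/80\rfloor\}$ rows. This subspace has dimension $a\sqrt d$. Comparison with the Frobenius norm shows that its distortion is at most $\sqrt a\le\Delta$.

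We have shown $\mathcal H(8\lambda)\le C\bar k\le Ck$. Comparing Theorems 1 and 2 as $N\to\infty$ gives $k\le C\bar k$. $\blacksquare$

### B.3 Proof of Theorem 3, part 2

Let $R$ be quadratic, $b=8\lambda$ and $H=\log|P|>0$. On $V=\operatorname{span}(K-K)$, the Hessian of $R$ defines a Euclidean norm $|\cdot|\ge\|\cdot\|$. Translate so that $R$ is minimized over $K$ at zero. Then $|y|^2\le2b$ for all $y\in P$.

Let $\xi$ be a standard Gaussian vector in $V$. For a symmetric set $U$, the Gaussian density and Jensen's inequality give
$$\Pr(\xi\in y+U)\ge e^{-|y|^2/2}\Pr(\xi\in U).$$
Put $t=\sqrt{H/(2b)}$. The open $\|\cdot\|$-balls of radius $t/2$ centered at the points of $tP$ are disjoint. Summing their probabilities gives
$$\Pr(\|\xi\|<t/2)\le e^{t^2b-H}=e^{-H/2}.\tag{11}$$

Let $j=k+1$ and take $\Gamma$ as in (F3). Since $\Delta\ge2$, fact (F2) gives $\mathbb E\|\xi\|\le C\sqrt j$. By (F3) and Markov's inequality, with probability at least $1/2$,
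$$\max_{|v|=1}\|\Gamma v\|\le S:=C_1\sqrt j.$$

Suppose $H\ge C_2\,j\log\lambda$ for a sufficiently large absolute $C_2$. Since $b=640\Delta^2$, we have $t/2\ge2S/\Delta$. Also, the unit sphere of $\mathbb R^j$ has a $1/\Delta$-net of size at most $(3\Delta)^j<e^{H/2}/2$.

By (11) and a union bound, some $\Gamma$ satisfies the upper bound $S$ and has $\|\Gamma v\|\ge2S/\Delta$ at every net point. Then $S/\Delta\le\|\Gamma v\|\le S$ on the whole sphere. The range of $\Gamma$ has dimension $k+1$ and distortion at most $\Delta$, contradicting Definition 2. $\blacksquare$

### B.4 Proof of Corollary 2

In the maximum norm, Theorem 2 applies with $H=C\lambda\log d$. The first claim follows from
$$\log d+\frac{\log N}{C\lambda\log d}\ge2\sqrt{\frac{\log N}{C\lambda}}.$$
For the second, Theorem 1 and (F2) give $\varphi(N)\ge c\lambda^{-1}d^{-a}N^{-C/\log d}$ for every $d\ge4$. Take $d=\lceil e^{\sqrt{\log N}}\rceil$ for large $N$. $\blacksquare$

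## C Complete Proofs of Section 6

### C.1 Proof of Theorem 4

We keep the queue of Section 5 and change how a pair $(x,r)$ is processed. Call the pair *good* if $\|x-x^\star\|\le r$. Write $R=f_x$, $U=\mathcal X_{x,2r}$ and $\Lambda=100\lambda r$. For $y\in U$, the observed gradient $\nabla f_y(y)$ is within $2\lambda r$ of $\nabla R(y)$ in $\ell_1$.

**Approximate minimization.** Let $\varphi$ be a known convex $\Lambda$-Lipschitz function. Run projected online gradient descent on $U$, using the observed gradient plus a subgradient of $\varphi$.

The Euclidean diameter of $U$ is at most $4r\sqrt d$. After $t$ rounds, the average linearized regret is therefore at most $Cr\sqrt d\,(G+\Lambda)/\sqrt t$ (Zinkevich, 2003). This is at most $\lambda r^2$ for some $t\le CdG^2/r^2$. The gradient errors add at most $2\lambda r\cdot4r$. So the average iterate $y_\varphi$ satisfies
$$(R+\varphi)(y_\varphi)\le\min_U(R+\varphi)+9\lambda r^2.\tag{12}$$
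For a good pair, (9) gives $R(x^\star)\le\min_UR+3\lambda r^2$, and hence
$$\varphi(y_\varphi)\le\varphi(x^\star)+\Lambda r/8.\tag{13}$$

**Testing a pair.** Compute $y=y_\varphi$ for $\varphi=\Lambda\|\cdot-x\|$. Discard the pair unless $\|y-x\|\le3r/2$. By (13), good pairs pass.

Suppose a pair passes, and let $t=\|T(x)-y\|$. If $t\ge r/2$, the point $u=y+\frac r{2t}(T(x)-y)$ lies in $U$. Strong convexity and (12) give
$$\frac{rt}4\le\frac r{2t}\big(R(y)-R(T(x))\big)\le R(y)-R(u)\le\frac{\Lambda r}2+9\lambda r^2.$$
Thus in every case $\|x-T(x)\|\le C\lambda r$. Since $T$ is $\lambda$-Lipschitz, (2) shows that every decision within $3r$ of $x$ has gap at most $C\lambda Gr$.

**Generating children.** Let $\mathcal Z$ be the set of averages of $m=\lceil C_3\lambda\rceil$ signed basis vectors, for a large absolute $C_3$. For a passing pair and each $z\in\mathcal Z$, compute $y_z=y_\varphi$ with $\varphi=-\Lambda\langle z,\cdot\rangle$. Append $(y,r/2)$ for each $y$ in a maximal $r/4$-separated subset of $\hat K=\operatorname{conv}\{y_z:z\in\mathcal Z\}$.

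By (12),
$$\hat K\subseteq K:=\{y\in U:R(y)\le\min_UR+b\},\qquad b=409\lambda r^2.$$
After rescaling by $4/r$, Lemma 4 bounds the number of children by $d^{C\lambda}$.

**A good pair has a good child.** For a good pair, $x^\star\in K$. Subtract a constant so that $0\le R\le b$ on $K$. We use Maurey's sampling argument with the smoothness bound of Kakade et al. (2008).

Fix $z$ with $\|z\|_1=1$. Let $\hat z\in\mathcal Z$ be the average of $m$ independent signed basis vectors, each with mean $z$. For $t>0$, the vector $\pm t(\hat z-z)$ is a sum of $m$ independent centered terms of $\ell_1$ norm at most $2t/m$. Applying (3) one term at a time gives $\mathbb ER^*(\pm t(\hat z-z))\le2t^2/m$. Consequently,
$$\mathbb E\max_{y,y'\in K}\langle z-\hat z,y-y'\rangle\le2\min_{t>0}\Big(\frac bt+\frac{2t}m\Big)=2\sqrt{\frac{8b}m}\le\frac r8.$$

Choose $\hat z$ for which the maximum is at most $r/8$. By (13), $\langle\hat z,x^\star-y_{\hat z}\rangle\le r/8$, so $\langle z,x^\star-y_{\hat z}\rangle\le r/4$. This holds for every $z$ with $\|z\|_1=1$, so separation gives $\operatorname{dist}(x^\star,\hat K)\le r/4$. Some child is therefore within $r/2$ of $x^\star$, and the queue never empties.

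**Counting rounds.** A pair at depth $j$ uses at most $C(2d)^mdG^24^j$ rounds. So all pairs of depth at most $j$ together use at most $G^2d^{C\lambda(j+1)}$ rounds.

For $j\ge1$, every play at depth $j$ lies within $3r$ of the center of a passing parent of radius $r=2^{2-j}$. Its gap is thus at most $C\lambda G2^{-j}$. The same bound holds at depth zero by (2). Combining the two estimates gives
$$\rho(x_n)\le C\lambda G\,(G^2/n)^{c/(\lambda\log d)}\le C\lambda G^2\,n^{-c/(\lambda\log d)}.\qquad\blacksquare$$
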